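\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Nonlocal Optimal Control of Diffusion Processes: A Short Proof of Existence and of the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ani\c{t}a and Di Persio studied the optimal control of a uniformly parabolic Fokker-Planck equation whose drift and diffusion depend on the convolution of a bounded control with a Sobolev kernel. The cost is linear in the state and convex in the control. We give a short proof of their maximum principle and of their existence theorem, under their hypotheses. A single duality identity, used with arbitrary data, shows that the state depends weakly continuously on the control. Used with the data of the cost along a segment of controls, it gives the maximum principle. There are no spike variations and no energy estimate for the difference of two states, and the only parabolic result quoted is Lions' theorem. The proof covers unbounded kernels and time-dependent, matrix-valued diffusion coefficients in every dimension.
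\end{abstract}

\paragraph{MSC:} 49J20; 49K20; 35Q84; 93E20

\section{Introduction}

The dispersal of a population, or the volatility of a portfolio, can often be influenced only indirectly: an input applied at one point changes the drift and the diffusion at other points as well. Ani\c{t}a and Di Persio \cite{AD1} proposed a model of this situation, for which they obtained an optimal control and a maximum principle. Our purpose is to give a simpler proof of both results.

The problem is
$$\underset{u\in\U}{\text{Minimize}}\quad J(u)=\int_Q G\rho^u\,dx\,dt+\int_{\R^d}G_T\,\rho^u(T)\,dx+\int_\omega h(u)\,dx. \leqno{\bf (P)}$$
Here $T,M_0>0$, $Q=(0,T)\times\R^d$, the set $\omega\subset\R^d$ is open and bounded,
$$\U=\{u\in L^2(\omega)\ :\ 0\le u\le M_0 \text{ a.e.}\},$$
and the state $\rho^u$ is the weak solution to
\begin{equation}\label{FP}
\partial_t\rho=-\nabla\cdot(b^u\rho)+\tfrac12\,\partial_{ij}(q^u_{ij}\rho)\ \text{ in }Q,\qquad \rho(0)=\rho_0 .
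\end{equation}
Repeated indices are summed. The control enters through
$$b^u(t,x)=b(t,x,(Su)(x)),\qquad q^u_{ij}(t,x)=q_{ij}(t,x,(Su)(x)),$$
$$(Su)(x)=\int_\omega K(x-x')u(x')\,dx',\qquad 0\le K\in W^{1,\ell}(\R^d),\quad \ell\in[1,2].$$
(In Section 1 of \cite{AD1} the last term of $J$ is an integral over $\R^d$, with $u=0$ outside $\omega$. That integral equals ours if $h(0)=0$, and is infinite for every $u$ otherwise.) We write $L^2$ and $H^k$ for $L^2(\R^d)$ and $H^k(\R^d)$.

\medskip\noindent
{\bf Definition.} A weak solution to \eqref{FP} is a function $\rho$ in $L^2(0,T;H^1)\cap W^{1,2}(0,T;H^{-1})$ such that $\rho(0)=\rho_0$ and, for a.e.\ $t$ and all $\varphi\in H^1$,
$$\langle\rho'(t),\varphi\rangle+a_u(t;\rho(t),\varphi)=0,$$
where
$$a_u(t;\psi,\varphi)=\int_{\R^d}\Big[\tfrac12\,\partial_j(q^u_{ij}\psi)\,\partial_i\varphi-\psi\,b^u\cdot\nabla\varphi\Big]dx .$$

The standing hypotheses are those of \cite{AD1}:
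\begin{itemize}
\item[\bf (H1)] $b\in L^\infty(Q\times[0,\infty);\R^d)$ is Borel, and $s\mapsto b(t,x,s)$ is continuous for a.e.\ $(t,x)$;
\item[\bf (H2)] $(q_{ij})=\sigma\sigma^{\top}$ with $\sigma\in C^2_b([0,T]\times\R^d\times[0,\infty);\R^{d\times N})$, and for some $\gamma>0$ we have $q_{ij}\xi_i\xi_j\ge\gamma|\xi|^2$ everywhere, for all $\xi\in\R^d$;
\item[\bf (H3)] $\rho_0\in L^2$ is a probability density;
\item[\bf (H4)] $G\in L^2(Q)$ and $G_T\in L^2$ are nonnegative, and $h$ is convex and continuous on $[0,M_0]$, with $h(s)\ge\frac\alpha2s^2$ for some $\alpha>0$.
\end{itemize}
The letter $C$ stands for constants that depend neither on the controls nor on $(t,x)$.

\medskip\noindent
{\bf Remark.} Since $\omega$ is bounded, H\"older's inequality gives
\begin{equation}\label{K}
\int_\omega\big(K(x-x')+|\nabla K(x-x')|\big)\,dx'\le C\qquad\text{for all }x\in\R^d .
\end{equation}
Hence $0\le Su\le C$ and $|\nabla(Su)|\le C$ for $u\in\U$. By (H1), (H2) and the chain rule,
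\begin{equation}\label{coef}
|b^u|+|q^u_{ij}|+|\nabla q^u_{ij}|\le C\qquad\text{a.e. in }Q .
\end{equation}

We shall use Lions' theorem in the following form (see \cite[Theorem 10.9]{brezis}, and \cite[Chapter XVIII]{DL} for proofs).

\medskip\noindent
{\bf Lions' theorem.} {\it Let $V\subset H\subset V^*$ be separable Hilbert spaces, with $V$ continuously and densely embedded in $H$. Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $V$, measurable in $t$, such that $a(t;\varphi,\varphi)\ge c\|\varphi\|_V^2-C\|\varphi\|_H^2$ for some $c>0$. Given $f\in L^2(0,T;V^*)$ and $y_0\in H$, there is a unique
$$y\in L^2(0,T;V)\cap W^{1,2}(0,T;V^*)\subset C([0,T];H)$$
such that $y(0)=y_0$ and $\langle y',\varphi\rangle+a(t;y,\varphi)=\langle f,\varphi\rangle$ for a.e.\ $t$ and all $\varphi\in V$. For any two functions $y,z$ in this space, $(y,z)_H$ is absolutely continuous in $t$, with derivative $\langle y',z\rangle+\langle z',y\rangle$.}

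\medskip
By \eqref{coef} and (H2), the form $a_u$ is bounded on $H^1$ and
$a_u(t;\varphi,\varphi)\ge\frac\gamma4\|\varphi\|_{H^1}^2-C\|\varphi\|_{L^2}^2$. So $\rho^u$ exists, is unique, and satisfies $\frac{d}{dt}\|\rho^u\|^2_{L^2}\le 2C\|\rho^u\|^2_{L^2}$. Therefore
\begin{equation}\label{bound}
\|\rho^u(t)\|_{L^2}\le e^{CT}\|\rho_0\|_{L^2}\qquad\text{for all }t\in[0,T],\ u\in\U .
\end{equation}
As explained in \cite{AD1}, $\rho^u(t)$ is the density at time $t$ of the diffusion
\begin{equation}\label{SDE}
dX=b(t,X,(Su)(X))\,dt+\sigma(t,X,(Su)(X))\,dW ,
\end{equation}
so (P) is also a stochastic control problem. Our proofs do not use this fact.

\bigskip
The argument in \cite{AD1} has three parts. An energy estimate for the difference of two states, which requires the convergence of both $Su_n$ and $\nabla(Su_n)$, gives strong continuity of the state. The $H^2$ regularity of the adjoint state is taken from an earlier work. Finally, the control is given a spike variation on a small ball, four remainders are estimated, and the ball is shrunk to a Lebesgue point. The remainder estimates involve $\|K\|_{L^\infty}$, which the hypotheses allow to be infinite when $d\ge2$; an example is $K(x)=|x|^{-1/2}e^{-|x|}$, with $\ell=1$. In the later paper \cite{AD2} the same authors carry out the spike argument for the Bessel kernel, which is unbounded for $d\geq2$. They use bounds on its singularity and Sobolev embeddings, and assume that $d\le3$, that $\rho_0\in H^1$ and that the diffusion is scalar.

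The tools used below are known. The duality identity \eqref{id} appears in the proof of \cite[Theorem 3.1]{AD1}, for the data $(G,G_T)$ and a spike variation. Exact formulas of this kind for the increment of the cost are developed systematically by Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA1,CPSA2}. Studying an equation by giving arbitrary data to its adjoint is the transposition method of Lions and Magenes \cite{LM}. The integration by parts in Lemma \ref{back} is the one behind the classical $H^2$ estimates (see Ladyzhenskaya \cite{lady}). Convex variations, and the passage from an integral inequality to a pointwise one, are standard in optimal control \cite{lions,troltzsch}. For first order conditions for Fokker-Planck equations with controlled drift, see Fleig and Guglielmi \cite{FG} and Aronna and Tr\"oltzsch \cite{AT}.

The simplification comes from the way these tools fit together. Along a segment of controls the difference quotients of the coefficients are bounded and converge pointwise, however singular the admissible kernel is. Because of this, \emph{weak} continuity of the state is all that the maximum principle needs. It is also all that existence needs, and it follows at once from the duality identity. The estimate for the difference of two states and the analysis of spikes can then both be dropped.

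\medskip
Section 2 contains the duality identity and the existence theorem. The maximum principle is proved in Section 3, for $G_T\in H^1$ and a drift with bounded derivative in $s$. Section 4 gives two applications, and Section 5 comments on the method.

\section{Existence of an optimal control}

For $u\in\U$ put
$$L_u\varphi=b^u\cdot\nabla\varphi+\tfrac12\,q^u_{ij}\,\partial_{ij}\varphi .$$

\begin{lemma}\label{back}
For any $u\in\U$, $f\in L^2(Q)$ and $g\in H^1$, there is a unique $p\in L^2(0,T;H^2)\cap W^{1,2}(0,T;L^2)\subset C([0,T];H^1)$ such that
\begin{equation}\label{dual}
\partial_tp+L_up=-f\ \text{ in }Q,\qquad p(T)=g .
\end{equation}
\end{lemma}

\begin{proof}
Take $V=H^2$ and $H=H^1$. The map $I-\Delta:H^2\to L^2$ is an isomorphism, so $V^*$ is identified with $L^2$ by the pairing $\langle\varphi,\psi\rangle=\int\varphi\,(\psi-\Delta\psi)\,dx$, which equals $(\varphi,\psi)_{H^1}$ when $\varphi\in H^1$. After reversing time, the lemma is Lions' theorem for the bounded form
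$$a(t;\varphi,\psi)=-\int_{\R^d}L_u\varphi\,(\psi-\Delta\psi)\,dx .$$
It remains to check the lower bound. For $\varphi\in C_c^\infty(\R^d)$, integration by parts in $x_j$ and then in $x_k$ gives
$$\int q^u_{ij}\,\partial_{ij}\varphi\,\partial_{kk}\varphi
=\int q^u_{ij}\,\partial_{ik}\varphi\,\partial_{jk}\varphi
+\int\partial_i\varphi\,\big(\partial_kq^u_{ij}\,\partial_{jk}\varphi-\partial_jq^u_{ij}\,\partial_{kk}\varphi\big),$$
and by density this holds for $\varphi\in H^2$. The first term on the right is at least $\gamma\|D^2\varphi\|_{L^2}^2$. By \eqref{coef}, the second one and the remaining terms of $a(t;\varphi,\varphi)$ are bounded in absolute value by $C\|\varphi\|_{H^1}\|\varphi\|_{H^2}$. Young's inequality now gives $a(t;\varphi,\varphi)\ge\frac\gamma4\|\varphi\|^2_{H^2}-C\|\varphi\|^2_{H^1}$.
\end{proof}

\begin{lemma}\label{key}
{\rm (i)} Let $u,f,g,p$ be as in Lemma \ref{back}. Then, for every $v\in\U$,
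\begin{equation}\label{id}
\int_Qf\,(\rho^v-\rho^u)+\int_{\R^d}g\,\big(\rho^v(T)-\rho^u(T)\big)=\int_Q\rho^v\,(L_v-L_u)p .
\end{equation}
{\rm (ii)} If $u_n,u\in\U$ and $u_n\to u$ weakly$^*$ in $L^\infty(\omega)$, then $\rho^{u_n}\to\rho^u$ weakly in $L^2(Q)$ and $\rho^{u_n}(T)\to\rho^u(T)$ weakly in $L^2$.
\end{lemma}

\begin{proof}
(i) For a.e.\ $t$ we have $p(t)\in H^2$, hence $-a_v(t;\rho^v,p)=\int\rho^vL_vp\,dx$. The product rule in $H^1\subset L^2\subset H^{-1}$ and \eqref{dual} give
$$\frac{d}{dt}\int_{\R^d}\rho^vp=\int_{\R^d}\rho^v(\partial_tp+L_vp)=\int_{\R^d}\rho^v\big((L_v-L_u)p-f\big).$$
Integrate over $(0,T)$ and subtract the same equality for $v=u$. The terms $\int\rho_0\,p(0)$ cancel, and \eqref{id} remains.

(ii) Since $K(x-\cdot)\in L^1(\omega)$, we have $(Su_n)(x)\to(Su)(x)$ for every $x$. Fix any $f\in L^2(Q)$ and $g\in H^1$, and let $p$ solve \eqref{dual}. The functions $(L_{u_n}-L_u)p$ tend to $0$ a.e.\ and are dominated by $C(|\nabla p|+|D^2p|)$, so they tend to $0$ in $L^2(Q)$. By \eqref{bound}, the right-hand side of \eqref{id} with $v=u_n$ tends to $0$. The choice $g=0$ gives the first assertion. The choice $f=0$ gives the second, because $H^1$ is dense in $L^2$ and $\rho^{u_n}(T)$ is bounded in $L^2$.
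\end{proof}

\begin{theorem}\label{exist}
Under {\rm (H1)--(H4)}, problem {\rm (P)} has an optimal control.
\end{theorem}

\begin{proof}
Some minimizing sequence $\{u_n\}$ converges weakly$^*$ in $L^\infty(\omega)$, hence weakly in $L^2(\omega)$, to a limit $u^*\in\U$. By Lemma \ref{key}(ii), the first two terms of $J(u_n)$ converge to those of $J(u^*)$. The third term is convex and continuous on the closed convex set $\U\subset L^2(\omega)$, so it is weakly lower semicontinuous. Thus $J(u^*)\le\lim J(u_n)=\inf_{\U}J$.
\end{proof}

\section{The maximum principle}

We now add the hypothesis
\begin{itemize}
\item[\bf (H5$^*$)] $G_T\in H^1$ and, for a.e.\ $(t,x)$, the map $s\mapsto b(t,x,s)$ is differentiable on $[0,\infty)$, with $|\partial_sb|\le C$.
\end{itemize}
It is weaker than hypothesis (H5) of \cite{AD1}, which also asks that $b$ and $\sigma$ be independent of time, that $b\in C_b^{0,2}$, and that $\sigma$ be a scalar multiple of the identity.

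Let $u^*$ be an optimal control, and let $p$ be the solution, given by Lemma \ref{back}, to the adjoint problem
$$\partial_tp+L_{u^*}p=-G\ \text{ in }Q,\qquad p(T)=G_T .$$
With the derivatives of $b$ and $q_{ij}$ evaluated at $(t,x,(Su^*)(x))$, set
$$F=\partial_sb\cdot\nabla p+\tfrac12\,\partial_sq_{ij}\,\partial_{ij}p\ \in L^2(Q),$$
\begin{equation}\label{Lambda}
\Lambda(x)=\int_0^T\!\!\int_{\R^d}K(x'-x)\,F(t,x')\,\rho^{u^*}(t,x')\,dx'\,dt .
\end{equation}
Since $F\rho^{u^*}\in L^1(Q)$, \eqref{K} shows that the integrand is integrable over $\omega\times Q$. In particular $\Lambda\in L^1(\omega)$.

\begin{theorem}[Maximum principle]\label{MP}
Assume {\rm (H1)--(H4)} and {\rm (H5$^*$)}. Every optimal control $u^*$ for {\rm (P)} satisfies
\begin{equation}\label{mp}
u^*(x)\in\argmin_{w\in[0,M_0]}\big\{h(w)+w\Lambda(x)\big\}\qquad\text{for a.e. }x\in\omega .
\end{equation}
\end{theorem}

\begin{proof}
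Let $v\in\U$ and $u_n=u^*+\frac1n(v-u^*)\in\U$. By optimality, identity \eqref{id} with $(f,g)=(G,G_T)$, and the convexity of $h$,
$$0\le n\big(J(u_n)-J(u^*)\big)\le\int_Q\rho^{u_n}\;n(L_{u_n}-L_{u^*})p+\int_\omega\big[h(v)-h(u^*)\big].$$
We have $Su_n=Su^*+\frac1nS(v-u^*)$, and $S(v-u^*)$, $\partial_sb$, $\partial_sq_{ij}$ are bounded. Hence the functions $n(L_{u_n}-L_{u^*})p$ are dominated by $C(|\nabla p|+|D^2p|)$ and converge a.e.\ to $F\,S(v-u^*)$. They therefore converge strongly in $L^2(Q)$, while $\rho^{u_n}\to\rho^{u^*}$ weakly in $L^2(Q)$ by Lemma \ref{key}(ii). So the integral over $Q$ tends to
$$\int_Q\rho^{u^*}F\,S(v-u^*)=\int_\omega(v-u^*)\,\Lambda ,$$
where the equality is Fubini's theorem. We have proved that
\begin{equation}\label{VI}
\int_\omega\big[h(v)+v\Lambda-h(u^*)-u^*\Lambda\big]\,dx\ge0\qquad\text{for all }v\in\U .
\end{equation}

For $w\in[0,M_0]$ let
$$E_w=\{x\in\omega\ :\ h(w)+w\Lambda(x)<h(u^*(x))+u^*(x)\Lambda(x)\}.$$
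Taking $v=w$ on $E_w$ and $v=u^*$ elsewhere in \eqref{VI}, we see that $E_w$ is a null set. As $h$ is continuous, \eqref{mp} holds a.e.\ outside the union of the sets $E_w$ with $w$ rational, and this union is null.
\end{proof}

For time-independent coefficients with $q_{ij}=q\,\delta_{ij}$ we have $F=\partial_sb\cdot\nabla p+\frac12\partial_sq\,\Delta p$, and \eqref{mp} is exactly Theorem 3.1 of \cite{AD1}. It is written there with an equality sign, in the sense that $u^*(x)$ is a minimum point; this point is unique if $h$ is strictly convex. The case of a time-independent matrix $(q_{ij})$ is stated without proof in Section 5 of \cite{AD1}.

\section{Two applications}

In the portfolio model of \cite[Section 4]{AD1} the wealth follows \eqref{SDE}, with a volatility matrix that may depend on time. Theorem \ref{MP} applies to this model whenever (H1)--(H4) and (H5$^*$) hold. For the penalty $h(w)=\frac\alpha2w^2$ it says that every optimal strategy satisfies
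$$u^*(x)=\min\big\{M_0,\ \max\{0,-\Lambda(x)/\alpha\}\big\}\qquad\text{for a.e. }x\in\omega .$$

The second application is the population model of \cite{AD2}. There $\omega=\R^d$ and $S=(I-\Delta)^{-1}$. Thus $K$ is the Bessel kernel, which is positive, has integral $1$ and belongs to $W^{1,1}(\R^d)$. Let $\mu(x)=(1+|x|^2)^\beta$, with $\beta>0$. The admissible controls are the functions $0\le u\le M_0$ with $\int\mu u^2\,dx<\infty$, and the last term of $J$ is $\int\mu\,h(u)\,dx$. Since $0\le Su\le M_0$, the coefficients are needed only for $s\in[0,M_0]$.

\begin{corollary}
In this setting assume {\rm (H1)--(H3)} and {\rm (H5$^*$)} for $s\in[0,M_0]$. Let $G\in L^2(Q)$, and let $h\ge0$ be convex and continuous with $h(0)=0$. Then, for any $d\ge1$, every optimal control satisfies
$$u^*(x)\in\argmin_{w\in[0,M_0]}\big\{\mu(x)h(w)+w\Lambda(x)\big\}\qquad\text{for a.e. }x\in\R^d,$$
with $\Lambda$ given by \eqref{Lambda}.
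\end{corollary}

\begin{proof}
Estimate \eqref{K} holds with $\omega=\R^d$, because $K\in W^{1,1}(\R^d)$. The boundedness of $\omega$ entered \eqref{coef}, \eqref{bound} and Lemmas \ref{back} and \ref{key} only through \eqref{K}, so they remain valid. Also $J(u^*)\le J(0)<\infty$. Fix a ball $B$. Every $v$ with $0\le v\le M_0$ and $v=u^*$ outside $B$ is admissible and has finite cost. For such $v$ the proof of Theorem \ref{MP} gives \eqref{VI} with $\mu h$ in place of $h$. Its last paragraph, with $B$ in place of $\omega$, gives the conclusion a.e.\ in $B$, and $B$ is arbitrary.
\end{proof}

This is Theorem 4.1 of \cite{AD2} without the restrictions $d\le3$, $\rho_0\in H^1$ and $q_{ij}=q\,\delta_{ij}$.

\section{Final comments}

The proofs do not use the signs of $\rho_0$, $G$ and $G_T$, the integrability of $\rho_0$, or the quadratic lower bound on $h$. Of (H2) they use only that $(q_{ij})$ is uniformly elliptic and of class $C^1_b$.

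Two features of (P) are essential to the method. The cost is linear in the state, so the weak convergence in Lemma \ref{key}(ii) can replace the strong convergence proved in \cite{AD1}. The function $h$ is convex, so a variation along a segment yields a global minimum over $[0,M_0]$ with no differentiability of $h$. Both features are among the hypotheses of \cite{AD1} and \cite{AD2}. Nonconvex control costs, for which spike variations are the natural tool, are not treated here.

\begin{thebibliography}{99}

\bibitem{AD1} \c{S}.-L. Ani\c{t}a, L. Di Persio, \emph{Nonlocal stochastic optimal control for diffusion processes: existence, maximum principle and financial applications}, arXiv:2503.05912 (2025).

\bibitem{AD2} \c{S}.-L. Ani\c{t}a, L. Di Persio, \emph{A nonlocal stochastic optimal control with elliptic-type smoothing}, arXiv:2610.10029 (2026).

\bibitem{AT} M. S. Aronna, F. Tr\"oltzsch, \emph{First and second order optimality conditions for the control of Fokker-Planck equations}, ESAIM Control Optim. Calc. Var. 27 (2021), article 15.

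\bibitem{brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{CPSA1} R. Chertovskih, N. Pogodaev, M. Staritsyn, A. P. Aguiar, \emph{Optimal control of diffusion processes: $\infty$-order variational analysis and numerical solution}, arXiv:2403.01945 (2024).

\bibitem{CPSA2} R. Chertovskih, N. Pogodaev, M. Staritsyn, A. P. Aguiar, \emph{On minimum-dispersion control of nonlinear diffusion processes}, arXiv:2405.07676 (2024).

\bibitem{DL} R. Dautray, J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology, Vol. 5: Evolution Problems I}, Springer, 1992.

\bibitem{FG} A. Fleig, R. Guglielmi, \emph{Optimal control of the Fokker-Planck equation with space-dependent controls}, J. Optim. Theory Appl. 174 (2017), 408--427.

\bibitem{lady} O. A. Ladyzhenskaya, \emph{The Boundary Value Problems of Mathematical Physics}, Springer, 1985.

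\bibitem{lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol. I}, Springer, 1972.

\bibitem{troltzsch} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
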